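# A MIDPOINT PROOF OF LINEAR CONVERGENCE FOR DOMAIN DECOMPOSITION IN NON-SMOOTH CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carstensen proved linear convergence of the Schwarz alternating method, with exact local minimization, for $f=\phi+\psi$. Here $\phi$ is uniformly convex with Lipschitz derivative, and $\psi$ is convex and additive with respect to a stable space decomposition. We give a short proof of this theorem that compares values of $f$ and uses no optimality conditions. A midpoint argument bounds the energy after one sweep by a Moreau envelope of $f$ at the start of the sweep. The proof yields a smaller contraction number and does without one of the original hypotheses on $\psi$.

*Mathematics Subject Classification.* 65N55, 65K10, 90C25.

*Key words and phrases.* domain decomposition, convex minimization, Schwarz alternating method, Moreau envelope, plasticity with hardening.

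## 1. Introduction

Domain decomposition replaces a large minimization problem by a sequence of problems on subspaces. In plasticity the energy has the form $f=\phi+\psi$, with a smooth, uniformly convex part $\phi$ and a convex part $\psi$ that is not differentiable and may take the value $+\infty$. P.L. Lions [L] proved geometric convergence of the Schwarz alternating method for $\psi=0$. Carstensen [C, Theorem 2.1] extended this to functionals $\psi$ that split along the subspaces.

The proof in [C] has three stages. Each local problem is written as a variational inequality. The decrease of the energy is then bounded from below by the size of the corrections. Finally, the remaining error is bounded from above by the same corrections, through a summation by parts, a separate calculation for $\psi$, and the inequalities of Cauchy–Schwarz and Young. With variations, this pattern also underlies later work on subspace correction [TX, BK], on block coordinate descent [LZ], and a recent short proof for two subspaces and $\psi=0$ [G].

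The present proof omits all three stages and never estimates a correction. Its principle is that *a minimizer along one subspace remains a minimizer, up to $L\|z\|^2$, after a shift $z$ along the other subspaces*, where $L$ is the Lipschitz constant of $D\phi$. This follows by writing one point as a midpoint in two ways. Shifting the iterates of a sweep turns them into a path from an arbitrary point $y$ to the new iterate, and along this path the energy almost decreases. Hence

$$f(u_{n+1})\le f(y)+M\|y-u_n\|^2\qquad\text{for all } y, \tag{1.1}$$

with an explicit constant $M$. One choice of $y$ then gives the theorem.

The closest earlier idea known to us is due to Li and Sun [LS, Lemma 3.1]. For smooth convex functions on $\mathbb R^d$, they compare the expected decrease in a randomly permuted sweep of coordinate gradient steps with a Moreau envelope. Their proof uses first-order conditions and an average over the orderings. A variational description of one step is also central to Park's analysis of the additive method [P1], and for quadratic $\phi$ Park [P2] characterizes the exact contraction factor of the successive method.

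Some of our ingredients are standard. The passage from an estimate like (1.1) to a linear rate is well known; see [N] and [LS, Theorem 3.2]. Our shifts are the tail sums of the Xu–Zikatanov identity [XZ]. Combining convexity with an upper bound for second differences is a familiar device for semiconcave functions [CS]. We are not aware of an earlier occurrence of Lemma 3.1 below, or of its use to obtain (1.1).

The hypotheses and Theorem 2.1 are stated in §2, and the complete proof is in §3. In §4 the result is applied to plasticity with hardening.

## 2. General result

Let $X$ be a real normed space with $J>1$ subspaces $X_1,\dots,X_J$ such that

$$X=X_1+\dots+X_J. \tag{2.1}$$

The decomposition is assumed to be stable: there are linear maps $P_j:X\to X_j$ and a constant $C_X>0$ with

$$P_1+\dots+P_J=\mathrm{Id}, \tag{2.2}$$

$$\Big\|\sum_{k\in\Lambda}P_kx\Big\|\le C_X\|x\|\qquad(x\in X,\ \Lambda\subseteq\{1,\dots,J\}). \tag{2.3}$$

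The energy is

$$f=\phi+\psi. \tag{2.4}$$

The functional $\phi:X\to\mathbb R$ is Fréchet differentiable, and there are constants $0<\alpha,L<\infty$ such that, for all $v,w\in X$,

$$\alpha\|w-v\|^2+D\phi(v;w-v)\le\phi(w)-\phi(v), \tag{2.5}$$

$$\|D\phi(v;\cdot)-D\phi(w;\cdot)\|_{X^*}\le L\|v-w\|. \tag{2.6}$$

The functional $\psi:X\to(-\infty,+\infty]$ is convex, not identically $+\infty$, and additive:

$$\psi(x_1+\dots+x_J)=\psi(x_1)+\dots+\psi(x_J)\qquad(x_j\in X_j). \tag{2.7}$$

**Algorithm 2.1.** *Let $u_0\in X$. For $n=0,1,2,\dots$ and $j=1,\dots,J$, let $u_{n+j/J}$ be a minimizer of $f$ on $u_{n+(j-1)/J}+X_j$.*

We write $I:=\{0,1/J,2/J,\dots\}$ and denote the integer part of $\nu$ by $[\nu]$.

*Remark 2.1.* The theorem takes the minimizer of $f$ and the iterates as given. They exist and are unique if, for example, $X$ is a Hilbert space, the $X_j$ are closed, $\psi$ is lower semi-continuous and $f(u_0)<\infty$ [ET].

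**Theorem 2.1.** *Assume (2.1)–(2.7). Let $u$ minimize $f$ on $X$, and let $(u_\nu)_{\nu\in I}$ be generated by Algorithm 2.1. Set*

$$\beta:=(J-1)\,C_X^2\,L/\alpha,\qquad \rho:=\beta/(1+\beta).$$

*Then, for all $\nu\in I$,*

$$\frac\alpha2\,\|u-u_\nu\|^2\le f(u_\nu)-f(u)\le\rho^{[\nu]}\big(f(u_0)-f(u)\big). \tag{2.8}$$

*In particular, with $\gamma:=JC_X^2L^2\alpha^{-2}/2$, $q:=\gamma/(1+\gamma)$ and $C_0:=2(1+\gamma)\alpha^{-1}(f(u_0)-f(u))$,*

$$\|u-u_\nu\|^2\le C_0\,q^{[\nu]}. \tag{2.9}$$

*Remark 2.2.* Estimate (2.9) is [C, Theorem 2.1], with the same constants. There it is also assumed that $\psi(x_j+P_jy)=\psi(x_j)$ for $x_j\in X_j$ and $y\in\sum_{k\ne j}X_k$. This hypothesis is not needed here.

## 3. Proof of the theorem

We first restate the hypotheses in terms of function values. Let $a,b\in X$ and $0<t<1$. Apply (2.5) at $v=(1-t)a+tb$ with $w=a$ and with $w=b$, and add the results with weights $1-t$ and $t$. Together with the convexity of $\psi$, this gives

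$$f\big((1-t)a+tb\big)+\alpha t(1-t)\|a-b\|^2\le(1-t)f(a)+tf(b). \tag{3.1}$$

Next, for all $v,z\in X$,

$$2\alpha\|z\|^2\le\phi(v+z)+\phi(v-z)-2\phi(v)\le L\|z\|^2. \tag{3.2}$$

The lower bound is (2.5) with $w=v\pm z$. The upper bound follows from (2.6), since the middle term equals $\int_0^1\big(D\phi(v+sz;z)-D\phi(v-sz;z)\big)\,ds$.

Finally, for $v\in X$, $x\in X_j$ and $z=\sum_{k\ne j}z_k$ with $z_k\in X_k$,

$$\psi(v+x)+\psi(v+z)=\psi(v)+\psi(v+x+z). \tag{3.3}$$

Indeed, with $v_k:=P_kv$, (2.7) shows that both sides equal $\psi(v_j)+\psi(v_j+x)+\sum_{k\ne j}\big(\psi(v_k)+\psi(v_k+z_k)\big)$.

**Lemma 3.1.** *Let $v$ minimize $f$ on $v+X_j$, with $f(v)<\infty$. Then, for all $x\in X_j$ and $z\in\sum_{k\ne j}X_k$,*

$$f(v+z)\le f(v+z+x)+L\|z\|^2.$$

*Proof.* The point $v+x/2\in v+X_j$ is the midpoint of $v-z$ and $v+z+x$. It is also the midpoint of $v$ and $v+x$. Using the first pair for $\phi$ and the second for $\psi$, we get

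$$2f(v)\le2f(v+x/2)\le\phi(v-z)+\phi(v+z+x)+\psi(v)+\psi(v+x).$$

Add $f(v+z)=\phi(v+z)+\psi(v+z)$ to both ends, and apply (3.2) and (3.3) on the right:

$$2f(v)+f(v+z)\le2f(v)+f(v+z+x)+L\|z\|^2.$$

Now cancel the finite number $2f(v)$. □

*Proof of Theorem 2.1.* The first inequality in (2.8) is (3.1) with $a=u$, $b=u_\nu$ and $t=1/2$, because $f(u)\le f((u+u_\nu)/2)$. For the remaining claims we may assume $f(u_0)<\infty$ and $X\ne\{0\}$. The values $f(u_\nu)$ are non-increasing, hence finite.

Fix $n\ge0$ and $y\in X$. For $j=0,\dots,J$ put

$$z_j:=\sum_{k>j}P_k(y-u_n),\qquad w_j:=u_{n+j/J}+z_j.$$

Then $w_0=y$ and $w_J=u_{n+1}$, and for $j\ge1$

$$w_{j-1}-w_j=(u_{n+(j-1)/J}-u_{n+j/J})+P_j(y-u_n)\in X_j.$$

Lemma 3.1 with $v=u_{n+j/J}$, $z=z_j$ and $x=w_{j-1}-w_j$ gives $f(w_j)\le f(w_{j-1})+L\|z_j\|^2$. Chain these inequalities for $j=1,\dots,J$. By (2.3) and $z_J=0$,

$$f(u_{n+1})\le f(y)+(J-1)C_X^2L\,\|y-u_n\|^2=f(y)+\alpha\beta\,\|y-u_n\|^2. \tag{3.4}$$

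Choose $y=\rho u_n+(1-\rho)u$. Since $\beta(1-\rho)=\rho$, the last term equals $\alpha\rho(1-\rho)\|u-u_n\|^2$. So (3.1) yields

$$f(u_{n+1})\le\rho f(u_n)+(1-\rho)f(u),$$

that is, $f(u_{n+1})-f(u)\le\rho\,(f(u_n)-f(u))$. Induction on $n$ and $f(u_\nu)\le f(u_{[\nu]})$ prove (2.8).

By (3.2) we have $L\ge2\alpha$, whence $\beta\le\gamma$ and $\rho\le q$. Thus (2.8) implies (2.9). □

*Remark 3.1.* Lemma 3.1 and (3.4) use only the convexity of $\phi$ and $\psi$, the upper bound in (3.2), the identity (3.3), and (2.2)–(2.3). Uniform convexity enters only afterwards. Since (2.3) holds for every $\Lambda$, the order of the subspaces may change from one sweep to the next.

*Remark 3.2.* The constant $\beta$ is linear in $L/\alpha$, whereas $\gamma$ is quadratic. Linear growth cannot be improved in general. Take the Euclidean plane with its two coordinate axes, $\psi=0$, and $\phi(a,b)=(a^2+b^2)/2+rab$ with $0<r<1$. Then $C_X=1$, $L=1+r$ and $2\alpha=1-r$, so $1-\rho=(1-r)/(3+r)$. Every sweep after the first multiplies the energy by exactly $r^4$, and $1-r^4\le16(1-\rho)$.

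## 4. Domain decomposition in plasticity

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. One implicit time step in elastoplasticity with hardening leads to the minimization of $\phi+\psi$ on $X=V\times W$ [C, §§4–5], where

$$\phi(v,p)=\frac12\int_\Omega\big(\mathbb C[\epsilon(v)-p]:(\epsilon(v)-p)+k^2|p|^2\big)\,dx+\ell(v,p),\qquad\psi(v,p)=\int_\Omega\kappa\,|p|\,dx.$$

Here $V$ is a closed subspace of $H_0^1(\Omega)^d$, and $W$ is a closed subspace of the symmetric, trace-free matrix fields in $L^2$. The strain $\epsilon(v)$ is the symmetric gradient of $v$, the tensor $\mathbb C$ is symmetric and positive definite, $k$ and $\kappa$ are positive constants, and $\ell$ is linear and bounded. In the norm $\|(v,p)\|^2=\|\epsilon(v)\|_{L^2}^2+\|p\|_{L^2}^2$, conditions (2.5) and (2.6) hold with $\alpha$ and $L$ depending only on $\mathbb C$ and $k$.

**4.1. General situation.** Let $Q_j:V\to V_j\subseteq V$ be linear maps into closed subspaces, with $\sum_jQ_j=\mathrm{Id}$. Suppose that all their partial sums are bounded by $K\ge1$ in the norm $\|\epsilon(\cdot)\|_{L^2}$. Let $\chi_1,\dots,\chi_J$ be the characteristic functions of a measurable partition of $\Omega$, with empty parts allowed, such that $\chi_jW\subseteq W$. Define

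$$X_j:=V_j\times\chi_jW,\qquad P_j(v,p):=(Q_jv,\chi_jp).$$

Then (2.1)–(2.3) hold with $C_X=K$, and (2.7) holds because the parts are disjoint. Theorem 2.1 gives a contraction number that depends only on $J$, $K$, $\mathbb C$ and $k$. It is independent of the mesh whenever $J$ and $K$ are.

**4.2. Alternating minimization.** For $X_1=V\times\{0\}$ and $X_2=\{0\}\times W$ we have $J=2$ and $C_X=1$. Hence $\rho=L/(L+\alpha)$, compared with $q=L^2/(L^2+\alpha^2)$. For two blocks, sharper rates were already obtained by Both [B].
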